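# A Zeno effect in opportunistic linear-convex localization of mobile robot networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In opportunistic linear-convex localization, a robot averages its estimate with those of its neighbors whenever it lies in their convex hull. We ask what happens when the motion is fixed and the robots update more often. Suppose that the trajectories are continuous and collision-free, that the beacons stay in the interior of the convex hull of the robots, and that every robot in that interior updates in every round with gain at least $g>0$. We show that, as the sampling period $h$ tends to zero, the fraction of the worst-case error removed in a fixed time tends to *zero*. For generic Lipschitz motions we also identify the limiting algorithm, which involves only the boundary of the hull.

We then bound the expected half-life of the error from both sides, for unlimited range and uniformly chosen triangulation sets. For periodic Lipschitz motions as above in which every robot crosses the boundary transversally, it is of order $g/h+h/g$, when $h$ is small and $g$ is bounded away from one. For $N$ robots on random waypoint paths in a cube with one central beacon, it is $O(N\log N)$ with one round per leg, but $2^N$ up to polynomial factors once $h$ is small enough. Moving the beacon to the center of a wall makes it polynomial again.

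## I. Introduction

Barycentric coordinates turn range-based localization into a linear problem. Khan, Kar, and Moura [2] used them to localize a static network lying inside the convex hull of $m+1$ beacons in $\mathbb R^m$. Safavi and Khan [1] showed that motion can replace all but one of these beacons. In their algorithm, each robot follows its own displacement by odometry and corrects its estimate whenever its neighbors surround it. Related algorithms appear in [3], and a survey in [4].

These works take the sequence of sampled configurations as given. A physical robot, however, follows a continuous path, and the designer decides how often to sample it. Since updates must wait for opportunities, it seems natural to sample as fast as the hardware permits. This leads to our question: *for a given motion, do more frequent updates localize the robots faster?*

We show that they can stop localization altogether. A vertex of the convex hull of the network cannot update, so it can be corrected only by sinking into the hull and surfacing again. Just before it surfaces, every admissible set of weights is concentrated on the facet that it is about to cross. If it updates often, these last updates overwrite whatever it learned from a beacon inside. Our contributions are the following.

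1. Enclosed beacons are screened, under any continuous collision-free motion, whenever all interior robots keep updating with gain bounded below (Theorem 1). With bounded speeds and noisy odometry, the mean-square error then grows at least like $1/h$ (Corollary 1).
2. For generic motions, the limit $h\to0$ is independent of the gain and of the triangulation sets (Theorem 2).
3. The order $1/h$ is sharp, and for transversal periodic motions the best gain is proportional to $h$ (Theorem 3).
4. For independently moving robots, fast sampling can cost a factor exponential in the size of the network (Theorems 4 and 5).

The convergence results of [1], [3], [4] concern a fixed sequence of system matrices and make no claim of uniformity in $h$. Competition between motion and local interaction has been studied for mobile oscillators. When local synchronization is fast, global synchronization takes longer than averaging predicts [5], and synchronization can depend non-monotonically on speed [6]. In static networks with noisy measurements, further iterations are known to bring limited benefit [7]. The effect described here needs no noise and occurs at unlimited range. To our knowledge it has not been noticed before. We name it after the quantum Zeno effect [8], in which frequent measurement freezes a decay.

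Section II sets up the problem, and Section III solves an example exactly. Section IV contains the convergence analysis. Sections V and VI treat noise and random motion. Section VII gives a remedy and the limitations, and Section VIII concludes.

## II. Preliminaries and problem formulation

### A. System model

Let $\Omega$ be a set of $N$ robots, $\kappa$ a nonempty finite set of beacons, and $\Psi=\Omega\cup\kappa$ the set of nodes. Node $i$ follows a continuous path $z^i(t)\in\mathbb R^m$. Round $k\ge1$ takes place at time $kh$, and we write $z^i_k=z^i(kh)$.

Except in Section V, odometry is exact, so motion leaves the estimation errors $e^i$ unchanged. Beacons have error zero. In terms of errors, the update of [1] at robot $i$ is

$$e^i\leftarrow(1-g')e^i+g'\sum_{j\ne i}a^{ij}e^j,\tag{1}$$

where

$$a^{ij}\ge0,\qquad\sum_{j\neq i}a^{ij}=1,\qquad\sum_{j\neq i}a^{ij}z_k^j=z_k^i.\tag{2}$$

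We call $g'$ the *gain*; the self-weight of [1] is $1-g'$. In [1], the weights are barycentric coordinates in a *triangulation set*, that is, a set of $m+1$ neighbors whose simplex contains the robot. We allow any weights satisfying (2).

A round consists of finitely many stages, in each of which some robots update simultaneously. The list of all updates is the *schedule*. It may depend on the trajectories and on random choices, but not on the errors. Thus $e_k=P_ke_{k-1}$, where $P_k$ is a nonnegative $N\times N$ matrix with row sums at most one. Define

$$\sigma_k=P_k\cdots P_1\mathbf 1,\qquad \rho(T)=\max_{i\in\Omega}\sigma^i_{\lfloor T/h\rfloor},\qquad T_{1/2}=\inf\{T:\rho(T)\le\tfrac12\}.$$

The nonincreasing function $\rho(T)$ is the worst-case ratio of the largest error at time $T$ to the largest initial error. It is attained when all initial errors are equal. We call $T_{1/2}$ the *half-life*.

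### B. Depth

Let $H(t)$ be the convex hull of all nodes. The *depth* of $x\in H(t)$ is its distance to the boundary:

$$d_t(x)=\min_{|u|=1}\Big(\max_{j\in\Psi}u\cdot z^j(t)-u\cdot x\Big).\tag{3}$$

This is a concave function of $x$. If every node moves by at most $\Delta$, the depth of any node changes by at most $2\Delta$. A node is *inner* if its depth is positive, and *outer* otherwise. When the nodes are distinct, (2) shows that a vertex of $H(t)$ cannot update.

### C. Assumptions

We invoke the following assumptions as needed.

**S0: Eager schedule.** Every inner robot updates at least once in every round, and all gains lie in $[g,1]$, where $g>0$.

**S1: No collisions.** The nodes stay at least $s>0$ apart, and $H(t)$ has diameter at most $D$.

**S2: Enclosed beacons.** Every beacon has depth at least $\delta>0$.

Under S2, the algorithm of [1] is eager if its range covers the network, its self-weights are at most $1-g$, and the sampled configurations are in general position. Indeed, each inner robot then lies strictly inside a simplex of hull vertices. These vertices are robots, so the lower threshold that [1] places on beacon weights does not forbid the update.

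For upper bounds on the half-life we need a specific schedule. In the *uniform rule*, each round has one stage. Every inner robot independently chooses, uniformly at random, a nondegenerate closed simplex that contains it and is spanned by other nodes. It then updates with gain exactly $g$. There is no range limit and no threshold on beacon weights.

## III. An example

Place a beacon at the origin of the plane, and let $u_1,u_2,u_3$ be unit vectors at angles of $120^\circ$. Consider six robots at

$$A_l=2^{q(t)/2}u_l,\qquad B_l=-2^{-q(t)/2}u_l,\qquad l=1,2,3.$$

Here $q$ is the triangular wave of period $8$ that starts upward from $0$ and moves between $-2$ and $2$ with slope $\pm1$.

The robots $B_l$ are inner exactly when $q>1$. Since $B_1=2^{-q}(A_2+A_3)$, robot $B_1$ then lies in the triangle formed by $A_2$, $A_3$, and the beacon. Let it use this triangle with gain one, and let the other robots act symmetrically. Each update sets $\sigma^B=2^{1-q}\sigma^A$.

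Take $1/h$ to be an integer. Only the last update before surfacing matters, and it occurs at $q=1+h$. The two groups then exchange roles, so after $p\geq1$ periods

$$\rho(8p)=2^{-(2p-1)h}.$$

Doubling the sampling frequency exactly halves the rate of convergence.

## IV. Convergence analysis

### A. The backward walk

We use the standard representation of averaging by an absorbing Markov chain; see [2] for static localization. Fix the trajectories and the schedule. Start a walk at $I_K=i$, and read the stages of rounds $K,K-1,\dots,1$ in reverse order. When the robot that carries the walk performs (1), the walk jumps to $j$ with probability $g'a^{ij}$. Otherwise it stays. Beacons are absorbing.

Let $I_{k-1}$ be the state after round $k$ has been read. Then

$$\sigma_K^i=\mathbb P(I_0\in\Omega).$$

By (2), *the location of the walk is a martingale within each round*. Let $\mathcal A_k$ be the event that $I_k$ is a robot that is inner at time $kh$. We first show that these events are rare.

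**Lemma 1.** *Let S0 and S1 hold on a set $R$ of consecutive rounds, and let the walk enter $R$ with any distribution.*

*(a) Let $L$ be the sum, over consecutive pairs of rounds in $R$, of the largest displacement of a node. Then*
$$\sum_{k\in R}\mathbb P(\mathcal A_k)\le\frac{N(D+2L)}{gs}.$$

*(b) If in these rounds every node is within $s/(8N)$ of its location in the first of them, then the sum is at most $2ND/(gs)$.*

*Proof.* Put $V_k(j)=\sum_{l\in\Omega}|z_k^j-z_k^l|$, so that $0\le V_k\le ND$. Any update of robot $i$ in round $k$ satisfies

$$\sum_ja^{ij}V_k(j)\ge V_k(i)+s.\tag{4}$$

Indeed, no term of $V_k$ decreases on average, by Jensen's inequality, and the term $l=i$ increases from $0$ to at least $s$. On $\mathcal A_k$ the carrier updates at least once in round $k$. Hence

$$\mathbb EV_k(I_{k-1})\ge\mathbb EV_k(I_k)+gs\,\mathbb P(\mathcal A_k).$$

Moreover, $|V_{k-1}-V_k|$ is at most $2N$ times the largest displacement between the two rounds. Summing over $R$ proves (a).

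For (b), let $V$ be the function $V_k$ of the first round. Then $|V-V_k|\le s/4$ throughout $R$. So (4) holds for the fixed function $V$ with $s/2$ in place of $s$, and we sum as before. ∎

Next, we show that the walk can approach a beacon only while an inner robot carries it.

**Lemma 2.** *Let S2 hold in rounds $1,\dots,K$, and let no node move more than $\Delta$ between consecutive rounds. If robot $i$ is outer in round $K$, then*

$$1-\sigma_K^i\le\frac{2\Delta}{\delta}\sum_{k=1}^{K-1}\mathbb P(\mathcal A_k).$$

*Proof.* Put $\phi_k(j)=\min\{d_{kh}(z_k^j)/\delta,\,1\}$. This is a concave function of location, so

$$\mathbb E\phi_k(I_{k-1})\le\mathbb E\phi_k(I_k).$$

Now compare $\phi_{k-1}(j)$ with $\phi_k(j)$. For a beacon, both equal one. For a robot that is outer in round $k-1$, the first is zero. For any other robot, they differ by at most $2\Delta/\delta$. Therefore, for $k\ge2$,

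$$\mathbb E\phi_{k-1}(I_{k-1})\le\mathbb E\phi_k(I_k)+\frac{2\Delta}{\delta}\mathbb P(\mathcal A_{k-1}).$$

Sum these inequalities, using $\phi_K(i)=0$ and $\mathbb P(I_0\in\kappa)\le\mathbb E\phi_1(I_0)\le\mathbb E\phi_1(I_1)$. ∎

### B. Screening of enclosed beacons

**Theorem 1.** *Let S0–S2 hold on $[0,T]$. Let $K=\lfloor T/h\rfloor$, and let $i$ be any robot that is outer in round $K$.*

*(i) If $\omega$ is a common modulus of continuity of the trajectories, then*
$$1-\rho(T)\le1-\sigma^i_K\le C\,\omega(h)/g,$$
*where $C$ depends only on the motion on $[0,T]$. In particular, for fixed $g$, $\rho(T)\to1$ as $h\to0$, uniformly over eager schedules.*

*(ii) If all speeds are at most $v$, then*
$$1-\rho(T)\le1-\sigma^i_K\le\frac{2Nvh\,(D+2vT)}{gs\delta}.$$
*If these assumptions hold at all times, then*
$$T_{1/2}\ge T_0:=\frac{gs\delta}{8Nv^2h}-\frac D{2v}.\tag{5}$$

*Proof.* An outer robot exists, because by S2 every vertex of the hull is a robot.

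For (i), divide $[0,T]$ into $B$ intervals, on each of which every trajectory has diameter at most $s/(8N)$. The number $B$ does not depend on $h$. Lemma 1(b) gives $\sum_k\mathbb P(\mathcal A_k)\le2NDB/(gs)$, and we apply Lemma 2 with $\Delta=\omega(h)$.

For (ii), use Lemma 1(a) with $L\le vT$ and Lemma 2 with $\Delta=vh$. The resulting bound is less than $1/2$ when $T<T_0$. ∎

### C. The limiting algorithm

We now drop S2. Call a motion on $[0,T]$ *generic* if it is Lipschitz, satisfies S1, has a full-dimensional hull at all times, and has finitely many *events* $0<t_1<\dots<t_p<T$ with the following properties.

- On each interval of $[0,T]\setminus\{t_1,\dots,t_p\}$, the set of outer nodes is constant and consists of vertices.
- At each event, exactly one node passes between inner and outer. At that instant it lies in the relative interior of a facet with $m$ vertices, and all other outer nodes are vertices.

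The *hull rule* assigns values $\bar e^i(t)$ to the outer nodes only. Beacons have value zero, and initially $\bar e^i=e^i_0$. A robot keeps its value while it is outer. When it surfaces through a facet, it takes the barycentric average of the values at the vertices of that facet.

**Theorem 2.** *For a generic motion there is a constant $C$ such that, under every schedule satisfying S0, each robot $i$ that is outer at time $T$ satisfies*

$$\big|e^i_{\lfloor T/h\rfloor}-\bar e^i(T)\big|\le C\,\frac hg\,\max_j|e_0^j|.$$

*Proof.* Normalize $\max_j|e_0^j|=1$, so that all errors have norm at most one. We may assume that $h$ is small, since otherwise the bound is trivial. Put $t_0=0$. Vertices do not update, so by induction on the events it suffices to treat a robot $i$ surfacing at time $t_l$.

Let $F$ be the set of vertices of the facet it crosses, and let $\bar a^j$, $j\in F$, be its barycentric coordinates at $t_l$. The nodes of $F$ are vertices throughout $(t_{l-1},t_l]$, so their errors are constant there. Put $e^\ast=\sum_{j\in F}\bar a^je^j$. We must show that the error of $i$ at time $t_l$ is $e^\ast+O(h/g)$.

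Consider an update of $i$ at a time $t\in(t_{l-1},t_l]$. By (2) and the Lipschitz property,

$$\sum_ja^{ij}z^j(t_l)=z^i(t_l)+O(t_l-t).$$

Apply an affine function that vanishes on the facet and is positive at all nodes outside $F\cup\{i\}$. This shows that the total weight outside $F$ is $O(t_l-t)$. Affine independence of $F$ then gives $a^{ij}=\bar a^j+O(t_l-t)$ for $j\in F$. Hence $\sum_ja^{ij}e^j=e^\ast+O(t_l-t)$.

Let $y_k=|e_k^i-e^\ast|$, and let $\theta_k$ be the product of the self-weights of $i$ in round $k$. For the rounds in $(t_{l-1},t_l]$,

$$y_k\le\theta_ky_{k-1}+(1-\theta_k)\,C(t_l-kh),$$

and $\theta_k\le1-g$ except possibly in the last of them. Unroll this recursion from the last round. The total weight of the rounds that are at least $r\ge1$ steps earlier is at most $(1-g)^{r-1}$. These rounds therefore contribute at most $Ch(1+1/g)$ in total. The initial value contributes at most $2(1-g)^{c/h}\le 2h/(cg)$, where $c>0$ depends only on the events. ∎

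### D. Sharpness and the choice of gain

Upper bounds on the half-life will follow from the next lemma. In its statement, probabilities include the randomness of the motion and of the schedule.

**Lemma 3.** *Divide time into blocks of duration $\tau$, each containing the same number of rounds. Suppose that a walk entering a block at a robot is absorbed in that block with probability at least $p$, conditionally on the motion, schedule, and walk in the blocks already read. Then $\mathbb ET_{1/2}\le C\tau p^{-1}\log(2N)$ for an absolute constant $C$.*

*Proof.* After $l$ blocks, $\mathbb E\sigma^i\le(1-p)^l$ for every $i$. By Markov's inequality and a union bound, $\mathbb P(T_{1/2}>l\tau)\le\min\{1,2N(1-p)^l\}$. Sum over $l\ge0$. ∎

Call a periodic motion *transversal* if every robot is inner at some time, and there is a set $\mathcal T$ with finitely many points per period such that

$$d_t(z^i(t))\ge c\,\mathrm{dist}(t,\mathcal T)\quad\text{whenever robot }i\text{ is inner},$$

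for some $c>0$. The motion of Section III is transversal.

**Theorem 3.** *Fix $\beta\in(0,1)$ and a periodic, Lipschitz, transversal motion satisfying S1 and S2. There are $c,C,h_0>0$ such that, under the uniform rule, for all $h\le h_0$ and $0<g\le1-\beta$,*

$$c\Big(\frac gh+\frac hg\Big)\le\mathbb ET_{1/2}\le C\Big(\frac gh+\frac hg\Big).$$

*Proof.* Since $\sigma^i_k\ge(1-g)^k$, we have $T_{1/2}\ge ch/g$. This gives the lower bound when $g/h$ is below any fixed constant, and (5) gives it when $g/h$ is above a large enough constant.

For the upper bound, consider an inner robot at a point $z$ of depth $d$, and a beacon at $b$. The ray from $b$ through $z$ leaves the hull at a point $y$, which lies in a simplex spanned by $m$ affinely independent vertices of a facet. Together with $b$, these vertices span a nondegenerate simplex containing $z$. In it, the beacon has weight $|y-z|/|y-b|\ge d/D$. The number of simplices is bounded, so a walk carried by this robot is absorbed in that round with probability at least $cgd$.

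Take a block consisting of the fewest rounds that cover one period, and let the walk enter it at robot $i$. For small $h$, robot $i$ is inner in at least $c_1/h$ rounds of the block. By transversality, there is an integer $C_1\geq1$ such that, for every $w>0$, its depth is at most $w$ in at most $C_1(1+w/h)$ of these rounds. Put

$$J=\big\lfloor\min\{c_1/h,\;4C_1/g\}\big\rfloor.$$

Then $J\ge4C_1$ for small $h$. Among the first $J$ inner rounds read by the walk, at least $J/2$ therefore have depth greater than $hJ/(4C_1)$.

The walk reaches each of these rounds without jumping with probability at least $(1-g)^J$. This is bounded below, because $J\le 4C_1/g$ and $g\le1-\beta$. The probability of absorption in the block is thus at least

$$c\,ghJ^2\ge c'\min\{g/h,\;h/g\}.$$

Lemma 3 completes the proof. ∎

### E. Discussion

(i) Theorem 1 allows any number of beacons. A robot that passes through a simplex of $m+1$ enclosed beacons may locate itself exactly there. It loses this information on its way out.

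(ii) By Theorem 2, a beacon affects the outer robots in the limit only when a robot surfaces through a facet having that beacon as a vertex.

(iii) In the setting of Theorem 3, the half-life stays bounded as $h\to0$ if and only if $g/h$ stays bounded above and away from zero. Faster sampling requires a proportionally smaller gain.

## V. Localization under noisy odometry

Let the ranges remain exact, but let odometry add an error $w_k^j$ to robot $j$ before round $k$. Assume that these errors have mean zero and satisfy $\mathbb E|w_k^j|^2\ge\nu h$. Assume also that they are independent of each other, of the initial errors, and of the schedule.

**Corollary 1.** *Let S0–S2 hold at all times, with speeds at most $v$, and suppose that $K_0=\lfloor T_0/h\rfloor\ge1$, with $T_0$ as in (5). In every round $K\ge K_0$, every outer robot $i$ satisfies*

$$\mathbb E|e_K^i|^2\ge\frac{\nu\,(T_0-h)}{4N}.$$

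*For a fixed motion and gain, this bound is of order $1/h$.*

*Proof.* Condition on the schedule. The coefficient of $w_k^j$ in $e_K^i$ is $\mathbb P(I_{k-1}=j)$. Theorem 1(ii), applied to the last $K_0$ rounds, shows that for each of these rounds the coefficients sum over $j\in\Omega$ to at least $1/2$. Their squares then sum to at least $1/(4N)$. Adding variances gives $\nu hK_0/(4N)$. ∎

## VI. Where should the beacon be?

Independent robots do not enclose a beacon forever, and they come arbitrarily close to each other. We therefore treat them separately.

Let $m\ge2$. At each integer time, each robot is at a new, independent, uniformly distributed *waypoint* in a convex room. During each *leg* between integer times, it moves at constant velocity. There is one static beacon at $b$, and $h=1/n$ for a positive integer $n$. Almost surely, all sampled configurations are in general position.

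We first take a cubic room. A square room with a central beacon is the geometry simulated in [1].

**Theorem 4.** *Let the room be $[-1,1]^m$, and let $N\ge N_0(m)$. There are $c,C>0$, depending only on $m$ and $g$, and $h_0=h_0(m,g,N)>0$, such that the following hold.*

*(i) If $b=0$, every schedule that satisfies S0 whenever the beacon is inner has*
$$1+\mathbb ET_{1/2}\ge c\min\Big\{\frac{2^N}{N^m},\ \frac1{N^4h\log(2/h)}\Big\}.$$

*(ii) If $b=0$ and $h=1$, the uniform rule has $\mathbb ET_{1/2}\le CN\log N$.*

*(iii) If $b=0$ and $h\le h_0$, the uniform rule has $\mathbb ET_{1/2}\le C\,2^NN^m\log N$.*

*(iv) If $b=(1,0,\dots,0)$ and $h\le h_0$, the uniform rule has $\mathbb ET_{1/2}\le CN^{3m}\log N$.*

The factor $2^{-N}$ behind (i) and (iii) is the one in Wendel's formula [9] for the probability that symmetric random points fail to surround the origin.

*Proof of (i).* At any fixed time, the robot locations are independent and symmetric about $0$, with uniformly bounded densities. Speeds are at most $2\sqrt m$.

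Call a leg *bad* if the depth of the beacon falls below $1/N$ during it. Choose $1/N$-nets of the leg and of the unit sphere, giving $O(N^m)$ pairs $(t,u)$. By (3), in a bad leg some pair satisfies $u\cdot z^j(t)\le C/N$ for all robots $j$. Hence

$$\mathbb P(\text{bad})\le CN^m\big(\tfrac12+C/N\big)^N\le C'N^m2^{-N}.$$

Let $s_l$ be the smallest distance between two nodes during leg $l$, and let $0<\eta\le1$. If $s_l\le\eta$, then two nodes are within $C\eta$ at a time in an $\eta$-net of the leg. Thus $\mathbb P(s_l\le\eta)\le CN^2\eta^{m-1}$, and

$$\mathbb E\min\{n,1/s_l\}\le1+CN^2\int_1^ny^{1-m}\,dy\le C'N^2\log(2n).$$

Let $T$ be a positive integer, and suppose that none of the first $T$ legs is bad. By Lemma 1(a), leg $l$ contributes at most $CN\min\{n,1/s_l\}$ to $\sum_k\mathbb P(\mathcal A_k)$. Apply Lemma 2 with $\delta=1/N$ and $\Delta=2\sqrt m\,h$, and add the probability of a bad leg:

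$$\mathbb E[1-\rho(T)]\le CT\varepsilon,\qquad\varepsilon=N^m2^{-N}+N^4h\log(2/h).\tag{6}$$

Therefore $\mathbb P(T_{1/2}\le T)\le2CT\varepsilon$. Take $T=\lfloor1/(4C\varepsilon)\rfloor$; if this is zero, the claim is trivial. ∎

The other parts share a construction. Let $u$ be a unit vector such that the room contains the half ball $\{b+y:|y|\le1,\ u\cdot y\le0\}$. Any $u$ will do if $b=0$, and $u=b$ will do in (iv). Call $u\cdot(x-b)$ the *height* of $x$.

Take a regular $(m-1)$-simplex orthogonal to $u$, with center $b-u/2$ and circumradius $1/4$. Let $B_1,\dots,B_m$ be the balls of radius $c_0$ about its vertices. For $0<\eta\le1/8$, let $B_0(\eta)$ be the ball of radius $c_0\eta$ about $b-\eta u/2$.

For any choice of $y_l\in B_l$, a point of $B_0(\eta)$ has barycentric coordinates $\eta/m+O(c_0\eta)$ on each $y_l$ in the simplex $(b,y_1,\dots,y_m)$. We may thus fix $c_0=c_0(m)$ so small that:

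- $B_0(\eta)$ lies in the interior of every such simplex, with beacon weight at least $1/2$;
- the heights in $B_0(\eta)$ lie in $(-\eta,0)$;
- the balls $B_1,\dots,B_m$ are disjoint, lie in the half ball, and have heights at most $-1/4$.

*Proof of (ii).* The rounds are independent. With probability at least $c$, the carrier lies in $B_0(1/8)$. The expected number of ways to choose one other robot in each $B_l$ is at least $cN^m$, while there are at most $N^{m+1}$ simplices in all. So the walk is absorbed in each round with probability at least $c/N$, and Lemma 3 applies. ∎

*Proof of (iii) and (iv).* We apply Lemma 3 to blocks $(t-4,t+1]$, revealing the waypoints in reverse order.

*Step 1: Reaching a vertex.* By general position and the speed bound, there is $\tau=\tau(m,N)\in(0,1)$ such that, with probability at least $1/2$, the waypoints at time $t$ have the following property. Whatever the waypoints at $t+1$, on $[t,t+\tau]$ the nodes stay $\tau$ apart, and the outer nodes form a constant set of vertices.

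On this event, Lemma 1(a) bounds the sum of $\mathbb P(\mathcal A_k)$ over the $\lfloor\tau/h\rfloor$ rounds in $(t,t+\tau]$ by $CN/\tau$. If $h$ is small enough, one of these rounds has $\mathbb P(\mathcal A_k)\le1/2$. A walk at a vertex or at the beacon then stays there until time $t$. Hence, with probability at least $1/4$, $I_{tn}$ is the beacon or a vertex of $H(t)$.

Assume that it is a vertex robot $i$. The waypoints before time $t$ are independent of everything revealed so far.

*Step 2: Leading robots.* Say that $i$ *leads* in direction $u$ if, for every other robot $j$,

$$u\cdot z^i>u\cdot z^j,\qquad2u\cdot z^i\ge u\cdot b+u\cdot z^j.$$

A vertex leads in some direction. The conditions are linear, so a robot that leads in direction $u$ at both ends of a leg does so throughout it.

Suppose that a leading robot updates with beacon weight $a$, and let $\mu$ be the largest value of $u\cdot z^j$ over the other robots. By (2),

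$$a\,(u\cdot b-\mu)\ge u\cdot z^i-\mu>0.$$

Also $u\cdot z^i-\mu\ge(u\cdot b-\mu)/2$. Hence $a\ge1/2$.

Consequently, suppose that $i$ leads in some direction at every time in $[t',t]$, and is inner at the integer time $t'$. Then the walk jumps during the rounds in $[t',t]$ with probability at least $g$, and its first jump lands on the beacon with probability at least $1/2$. It is therefore absorbed with probability at least $g/2$.

*Step 3: Central beacon.* Put $\eta=1/(8N)$. Let $G(u)$ be the event that, at a given waypoint time,

- robot $i$ lies in $B_0(\eta)$;
- $m$ specified other robots lie in $B_1,\dots,B_m$, respectively;
- all remaining robots have height at most $-2\eta$.

On $G(u)$, robot $i$ is inner and leads in direction $u$. If $b=0$, then

$$\mathbb P(G(u))\ge cN^{-m}\big(\tfrac12-C/N\big)^N\ge c'N^{-m}2^{-N}.$$

Choose a direction $u$ in which $i$ leads at time $t$, and require $G(u)$ at time $t-1$. Steps 1 and 2 and Lemma 3 give (iii).

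*Step 4: Beacon on a wall.* Now $\mathbb P(G(b))\ge cN^{-m}(1-\eta)^N\ge c'N^{-m}$, but we must first turn the leading direction into $b$.

For a corner $w\in\{-1,1\}^m$, let $G_w$ be the event that $i$ is within $\eta$ of $w$ in the maximum norm, while all other robots lie in $[-1+2\eta,1-2\eta]^m$. This event has probability at least $cN^{-m}$. On it, $i$ leads in every direction $u$ with $u_lw_l\ge0$ for all $l$, because

$$u\cdot z^i\ge(1-\eta)\|u\|_1,\qquad u\cdot z^j\le(1-2\eta)\|u\|_1,\qquad u\cdot b\le\|u\|_1.$$

Let $i$ lead in direction $u$ at time $t$. Choose $w$ with $u_lw_l\ge0$ for all $l$, and put $w'=(1,w_2,\dots,w_m)$. Require $G_w$ at time $t-1$, $G_{w'}$ at time $t-2$, and $G(b)$ at time $t-3$.

During the three legs, $i$ leads in the directions $u$, $(0,w_2,0,\dots,0)$, and $b$, respectively. It is inner at time $t-3$. The three events together have probability at least $cN^{-3m}$, which gives (iv). ∎

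In a round room, an exponential lower bound holds for every positive communication radius.

**Theorem 5.** *Let the room be the unit ball, with $|b|<1$, and let $0<r\le1$. Suppose that every robot having a triangulation set of robots within distance $r$ updates in every such round, and that all gains lie in $[g,1]$. Then, for some $c=c(m,g,r,b)>0$,*

$$1+\mathbb ET_{1/2}\ge c\min\Big\{e^{cN},\ \frac1{N^3h\log(2/h)}\Big\}.$$

*Proof.* Put $\eta=\min\{r^2/16,(1-|b|)/4\}$. Call a leg *good* if, at all times during it, every closed ball of radius $\eta$ in the room contains a robot.

Fix finitely many balls of radius $\eta/2$ in the room such that each ball of radius $\eta$ in the room contains one of them. A leg is good if each of these balls contains both waypoints of some robot. Hence a leg fails to be good with probability at most $Ce^{-cN}$.

In a good leg, the beacon has depth at least $1-2\eta-|b|\ge(1-|b|)/2$. We claim that S0 also holds. Suppose that an inner robot at $z$ is not in the convex hull of the other robots within distance $r$. Then some unit vector $u$ satisfies $u\cdot(z^j-z)<0$ for all of them. Since $z$ is inner and all hull vertices are robots, some robot at $y$ has $u\cdot(y-z)>0$. Necessarily $|y-z|>r$.

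Let $p$ be the point of the segment $[z,y]$ at distance $r/2$ from $z$. It is the midpoint of a segment of length $r$ in the room, so $|p|\le1-r^2/8\le1-2\eta$. The ball of radius $\eta$ about $p+\eta u$ therefore lies in the room. It also lies within distance $r$ of $z$, and in the half space $u\cdot(x-z)>0$. It contains a robot, which is a contradiction. By Carathéodory's theorem and general position, the claim follows.

The proof of (6) now applies with a constant $\delta$, giving $\varepsilon=e^{-cN}+N^3h\log(2/h)$. We conclude as in Theorem 4(i). ∎

## VII. Remarks

### A. A remedy using one extra scalar

Each robot can compute its own $\sigma^i$ by applying (1) to a scalar that starts at one and is zero at the beacons. Suppose that it skips every update that would increase this scalar. Each offered update then acts by

$$\sigma^i\leftarrow\min\Big\{\sigma^i,\ (1-g')\sigma^i+g'\sum_ja^{ij}\sigma^j\Big\}.$$

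This map is monotone in $\sigma$, and its value is no larger than the result of either accepting or skipping the update. By induction on the stages, the resulting $\sigma$ is no larger than under any schedule obtained by deleting some of the offered updates. With this modification, which gives up S0, additional opportunities never increase $\rho$.

### B. Limitations

Screening requires that inner robots keep updating. In a sparse network with a short range, a robot can lose its triangulation sets and carry a good estimate outward. The simulations of [1] use a short range and steps that can exceed it, and our results do not contradict them. We have not optimized the polynomial factors in Theorems 4 and 5. The threshold $h_0$ in Theorem 4 is not explicit.

## VIII. Conclusions

Opportunistic linear-convex localization depends on robots carrying information outward, and frequent updates erase that information before it arrives. When interior robots update eagerly with a fixed gain, enclosed beacons lose their effect on the worst-case error as the sampling period tends to zero. In the models above, fast convergence is recovered by scaling the gain with the sampling period or by placing the beacon on a wall. Rejecting the updates that worsen a robot's own error bound ensures that faster sampling does no harm.

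## References

[1] S. Safavi and U. A. Khan, "An opportunistic linear-convex algorithm for localization in mobile robot networks," arXiv:1703.06387, 2017.

[2] U. A. Khan, S. Kar, and J. M. F. Moura, "Distributed sensor localization in random environments using minimal number of anchor nodes," *IEEE Trans. Signal Process.*, vol. 57, 2009. arXiv:0802.3563.

[3] S. Safavi and U. A. Khan, "Localization in mobile networks via virtual convex hulls," arXiv:1504.01207.

[4] S. Safavi, U. A. Khan, S. Kar, and J. M. F. Moura, "Localization in internets of mobile agents: A linear approach," arXiv:1802.04345, 2018.

[5] N. Fujiwara, J. Kurths, and A. Díaz-Guilera, "Synchronization in networks of mobile oscillators," *Phys. Rev. E*, vol. 83, 2011. arXiv:1012.2263.

[6] L. Prignano, O. Sagarra, and A. Díaz-Guilera, "Tuning synchronization of integrate-and-fire oscillators through mobility," *Phys. Rev. Lett.*, vol. 110, 2013.

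[7] W. S. Rossi, P. Frasca, and F. Fagnani, "Limited benefit of cooperation in distributed relative localization," arXiv:1303.6224, 2013.

[8] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.*, vol. 18, 1977.

[9] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.
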